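# The Optimal Welfare Guarantee of Convex Pairwise Ranking Losses in Ad Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

Lyu, Feng, Robertson and Koyejo (2023) bound the welfare lost in an ad auction linearly in the excess risk of a nonconvex pairwise ranking loss. Their bounds for convex surrogates contain an additive error that does not vanish. We determine how far such surrogates can be improved in single-slot auctions with a fixed number $n\ge3$ of ads and bounded bids.

Consider losses that apply one bounded convex function to every pair of ads, with excess risk measured against unrestricted model outputs. At excess risk $\delta$, and with a teacher of mean squared error $\epsilon$, the best achievable worst-case welfare regret is, up to factors depending only on $n$,
$$\min\{\delta^{\beta_n},\ \delta+\epsilon^{1/4}\delta^{1/2}\},\qquad \beta_n=\frac{1}{2-2^{3-n}}.$$
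The exponents for $n=3,4,5,6$ are $1,\frac23,\frac47,\frac8{15}$, and they decrease to $\frac12$. The lower bound needs no smoothness or calibration, and it allows outputs of any dimension and any allocation rule. The matching losses may depend on $\delta$ and $\epsilon$. For $n\ge4$, those attaining $\delta^{\beta_n}$ use vector outputs and a nonstandard allocation rule.

## 1 Introduction

An advertising platform that charges per click must estimate each ad's click-through rate (CTR) before it can decide which ad is worth the most. The CTR model is trained on a loss function, but the platform is judged by the welfare of its auctions. A guarantee for the loss should therefore say how much welfare can be lost when the loss is nearly minimized.

Lyu et al. (2023) give such a guarantee for a loss that compares ads two at a time: welfare regret is at most a constant times excess risk. That loss contains indicator functions, so they replace it with convex surrogates, some of which use labels from a teacher network. The resulting bounds have an additive error even when the teacher is perfect. The authors describe the gap caused by approximating the indicators as unavoidable, but give no lower bound.

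Convexity alone is no obstacle to a linear bound, since a linear loss on probability vectors over the ads has one. Pairwise structure alone is no obstacle either, as the indicator loss shows. We prove that the two conflict once there are four ads, and we find the exact cost.

**Our Contributions.** All results concern one slot, bounded bids, and losses that use the same function for every pair. Constants depend on $n$.

- We prove that no convex pairwise loss has a welfare bound with exponent above $\beta_n$. This holds for nonsmooth and unbounded losses, outputs of any dimension, and any allocation rule (Theorem 3.1).
- We construct losses that match this bound. For three ads, scalar scores give a linear bound. For more ads, vector outputs and an elimination rule beat the square root by the optimal amount (Theorem 3.6).
- We show that a teacher with mean squared error $\epsilon$ gives regret $O(\delta+\epsilon^{1/4}\delta^{1/2})$ under the usual allocation rule (Theorem 4.1). Among bounded convex pairwise losses, the better of our two constructions is optimal for every $\delta$ and $\epsilon$ (Theorem 2.3).

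### 1.1 Related Works

**Losses for Ad Auctions.** Chapelle (2015), Hummel and McAfee (2017) and Vasile et al. (2017) derive CTR losses from a model of the competing bids. Lyu et al. (2023), the closest work to ours, remove that model by using pairwise losses and distillation (Hinton et al., 2015). Xie (2026) studies how relative CTR errors change winners and prices. None of these works gives a lower bound over all convex pairwise losses.

**Surrogate Regret Bounds.** Bounds on task regret in terms of excess surrogate risk go back to Zhang (2004) and Bartlett et al. (2006). Frongillo and Waggoner (2021) prove linear bounds for consistent polyhedral losses, and a square-root barrier under smoothness and local strong convexity. Other square-root barriers cover families of smooth losses (Mao et al., 2024) and probability estimation with strictly proper losses (Bao and Takatsu, 2024). Cao et al. (2025) construct smooth convex losses with linear bounds by using the whole output vector at once.

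These barriers rest on regularity or properness of the loss. Ours rests on its decomposition into pairs. To our knowledge, neither this barrier nor the exponents $\beta_n$ were known.

**Learning-to-Rank.** Duchi et al. (2013) and Calauzènes et al. (2012) show that convex surrogates can be inconsistent for ranking objectives. Gao and Zhou (2015) show that the pairwise hinge loss is inconsistent for AUC, while the exponential and logistic losses have square-root bounds. For welfare, consistent convex losses are easy to find, and our question is their best rate.

## 2 Models and Preliminaries

There are $n\ge3$ ads and one slot. Ad $i$ has a cost-per-click bid $b_i\in[0,1]$, a CTR $p_i\in[0,1]$ and a teacher label $\hat p_i\in[0,1]$. The clicks $y_i\sim\mathrm{Ber}(p_i)$ are independent. Write
$$v_i=b_ip_i,\qquad Y_i=b_iy_i,\qquad z_i=(b_i,\hat p_i,y_i).$$
A bar, as in $\bar v$ or $\bar Y$, denotes an average over ads.

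The model gives each ad an output $u_i$ in a convex subset $U$ of a real vector space. We call $u\in U^n$ a *profile*. An *allocation rule* $\pi$ selects an ad from $(u,b)$, possibly at random. The teacher is available only in training. In the usual auction, $u_i$ is a predicted CTR and $\pi$ maximizes $b_iu_i$.

**Definition 2.1 (Convex Pairwise Loss).** A convex pairwise loss has the form
$$\ell(u;z)=\sum_{i<j}\varphi(u_i,u_j;z_i,z_j),$$
where $\varphi$ is finite, nonnegative, jointly convex in its first two arguments, and satisfies $\varphi(x,x';z,z')=\varphi(x',x;z',z)$. The loss is *bounded* if $\varphi\le1$.

For an instance $(b,p,\hat p)$, define the conditional risk, excess risk and welfare regret by
$$R(u)=\mathbb E_y\,\ell(u;z),\qquad \mathrm{Exc}(u)=R(u)-\inf_{w\in U^n}R(w),\qquad \mathrm{Reg}(u)=\max_iv_i-\mathbb E\,v_{\pi(u,b)}.$$

Constants in $O,\Omega,\Theta$ depend only on $n$. A term that involves one ad can be spread over the pairs containing it. Hence a symmetric sum of convex one-ad and two-ad terms of size $O(1)$ becomes a bounded loss after a shift and a rescaling. This *normalization* changes excess risk by a constant factor.

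**Example 2.2.** We have $\log(1+e^{-t})-\log(1+e^t)=(-t)_+-t_+=-t$. So the logistic and hinge surrogates in Section 3.1 of Lyu et al. both equal a positive multiple of
$$-\sum_{i<j}(Y_i-Y_j)(b_iu_i-b_ju_j),\qquad u\in[0,1]^n. \tag{1}$$
With unit bids and $p=(0.9,0.6,0)$, the risk is minimized at $(1,1,0)$. The profile $(1-\eta,1,0)$ has regret $0.3$, although its excess risk vanishes as $\eta\to0$. In contrast, the squared loss $\sum_i(u_i-y_i)^2$ satisfies $\mathrm{Reg}\le\sqrt{2\,\mathrm{Exc}}$.

Definition 2.1 also covers the teacher-based hinge loss of Lyu et al., with or without an added logistic loss. It does not cover their output-dependent weights, which need not preserve convexity.

### 2.1 The Optimal Welfare Guarantee

Define
$$\mathrm{Reg}_n^*(\delta,\epsilon)=\inf_{\ell,\pi}\ \sup\ \mathbb E\,\mathrm{Reg}(u).$$
The infimum is over bounded convex pairwise losses, on any $U$, and over allocation rules. The supremum is over finitely supported distributions of $(b,p,\hat p,u)$ with
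$$\mathbb E\,\mathrm{Exc}(u)\le\delta,\qquad \mathbb E\,\frac1n\sum_i(\hat p_i-p_i)^2\le\epsilon.$$
Taking $\epsilon=1$ amounts to having no teacher. Throughout, let $\gamma=2^{3-n}$, so that $\beta_n=1/(2-\gamma)$.

**Theorem 2.3.** For every $n\ge3$, $\delta\in(0,1]$ and $\epsilon\in[0,1]$,
$$\mathrm{Reg}_n^*(\delta,\epsilon)=\Theta\Big(\min\{\delta^{\beta_n},\ \delta+\epsilon^{1/4}\delta^{1/2}\}\Big).$$

Appendix A.6 derives the theorem from the results of the next two sections.

## 3 Convex Pairwise Losses for Welfare Maximization

### 3.1 Failure of Linear Bounds Beyond Three Ads

The hard instances have unit bids and all teacher labels equal to $\frac12$. We scale the loss so that $\inf_uR(u)\le n^2$ when all CTRs also equal $\frac12$. Bounded losses already satisfy this condition.

**Theorem 3.1.** Fix a convex pairwise loss, scaled as above, and any allocation rule. Let $0<r\le\frac14$ and $r^{1/\gamma}\le g\le r$. There are CTRs with $|p_i-\frac12|\le r$ for all $i$, and a profile $u$, such that
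$$\mathrm{Reg}(u)\ge g/2,\qquad \mathrm{Exc}(u)=O(g^2/r).$$

The proof is in Appendix A.1. A strong welfare bound requires the optimal risk, as a function of $p$, to bend sharply wherever the best ads tie. We start with all ads tied and separate one of them by a distance of order $r$. For a typical separation, the optimal risk bends little when that ad moves or when the other tied ads move together.

Convexity and the pairwise form then force it to bend little when the tied ads move *individually*, down to scale $r^2$. This step needs three ads to remain tied. It can therefore be repeated $n-3$ times, and each repetition squares the scale.

**Corollary 3.2.**

1. If a convex pairwise loss satisfies $\mathrm{Reg}\le C\,\mathrm{Exc}^{\beta}$ for some $C$, then $\beta\le\beta_n$. This remains true if the bound is required only when $\|\hat p-p\|_\infty\le\sqrt\epsilon$, for a fixed $\epsilon>0$.
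2. If a bounded convex pairwise loss satisfies $\mathrm{Reg}\le\Lambda\,\mathrm{Exc}+\eta$ on all instances, and $\eta>0$ is small enough in terms of $n$, then $\Lambda=\Omega(\eta^{-(1-\gamma)})$.

Both parts follow by taking $r=g^\gamma$. For the first, rescale the loss and let $g\to0$. For the second, take $g=4\eta$. Thus a linear bound must have an additive error once $n\ge4$.

It matters that every pair uses the same function. If the loss could use the ads' identities, it could give each pair its own coordinate $w_{ij}\in[-1,1]$ and charge $-(Y_i-Y_j)w_{ij}$. The signs define a tournament, and the first ad on a Hamiltonian path has regret at most the excess risk.

### 3.2 Surrogates That Attain the Bound

For three ads, it suffices to add one hinge penalty per pair to the linear loss (1), written in terms of scores $a_i$.

**Proposition 3.3.** Let $n=3$ and $a\in[0,1]^3$, and consider
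$$-\frac13\sum_{i<j}(Y_i-Y_j)(a_i-a_j)+\sum_{i<j}(a_i+a_j-1)_+ .$$
Selecting an ad with the highest score gives $\mathrm{Reg}\le3\,\mathrm{Exc}$.

See Appendix A.2. For larger auctions, we first work at one scale.

**Definition 3.4 (Screening).** A loss on $m$ ads is *$(g,\delta)$-screening* if there is a map $S$ from profiles to sets of ads such that, on every instance, $\mathrm{Exc}(u)<\delta$ implies
$$\arg\max_iv_i\ \subseteq\ S(u)\ \subseteq\ \{i:v_i\ge\max_jv_j-g\}.$$

**Lemma 3.5.** Let $m\ge2$, $\gamma_m=\min\{1,2^{3-m}\}$ and $g\in(0,1]$. Some bounded convex pairwise loss on $m$ ads is $(g,c_mg^{2-\gamma_m})$-screening. It ignores the teacher, and both $c_m>0$ and its output dimension depend only on $m$.

The construction, given in Appendix A.3, uses a scale $\rho$. If all values lie within $O(\rho)$ of their mean, a bounded quadratic loss charges order $g^2/\rho$ for an error of $g$. Otherwise, some ad lies well below the mean. A convex gate removes that ad and activates the loss for a smaller auction, with weight of order $\rho$. Balancing the two cases gives the exponent.

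**Theorem 3.6.** Let $n\ge4$.

1. For each $\eta\in(0,1]$, there are a bounded convex pairwise loss with output dimension $O(\log(2/\eta))$ and an allocation rule such that
$$\mathrm{Reg}\le O(\eta^{-(1-\gamma)})\,\mathrm{Exc}+\eta.$$
2. There are a single bounded convex pairwise loss with countably many output coordinates and an allocation rule such that, whenever $\mathrm{Reg}>0$,
$$\mathrm{Exc}=\Omega\!\left(\frac{\mathrm{Reg}^{\,2-\gamma}}{\log^2(2/\mathrm{Reg})}\right).$$

The proof is in Appendix A.4. By part 2 and Corollary 3.2, $\beta_n$ is also the supremum of the exponents achieved by one fixed loss.

The purpose of these losses is to show that Theorem 3.1 is sharp. Their optimal outputs depend on the bids and on the competing ads, so a model that sees one ad at a time may not reach small excess risk. We make no claim about incentives.

## 4 Combining Clicks with Predictions from the Teacher Model

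By Corollary 3.2, a teacher with any fixed positive error cannot improve the exponent. It can still improve the bound at moderate excess risk, because it tells the loss where to concentrate its curvature.

Let $\sigma=\sqrt\epsilon>0$, $\eta>0$ and $A=\min\{1,\sigma^2/\eta\}$. Each ad receives two outputs, $t\in[0,1]$ and $s$ with $|s|\le\arctan(A/\sigma)$. The first imitates the teacher, and the second learns a correction from clicks. The loss for one ad is
$$|t-\hat p|-\sigma\log\cos s-s(y-\hat p). \tag{2}$$
The predicted CTR $f$ is $t+\sigma\tan s$, clipped to $[0,1]$. The last two terms of (2) follow the canonical-link construction of proper losses (Reid and Williamson, 2010), with a Cauchy weight centered at the teacher's label.

**Theorem 4.1.** Sum (2) over the ads and normalize. The result is a bounded convex pairwise loss. If the teacher has mean squared error at most $\epsilon$, then allocating to a maximizer of $b_if_i$ gives
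$$\mathbb E\,\mathrm{Reg}\le O\!\left(1+\frac{\sqrt\epsilon}{\eta}\right)\mathbb E\,\mathrm{Exc}+5n\eta.$$

See Appendix A.5. As in Lyu et al., only the teacher's $\ell_2$ error is used. Here the additive term can be made arbitrarily small, including far below the teacher's own error $\sqrt\epsilon$.

## 5 Conclusion and Future Work

For each fixed number of ads, we have determined the best welfare guarantee of bounded convex pairwise losses, with and without a teacher. A linear bound is possible for three ads and impossible for four. In general, the optimal exponent exceeds that of the squared loss by exactly $1/(2^{n-1}-2)$.

We have not optimized how the constants depend on $n$. It also remains open whether scalar outputs can beat the square root for $n\ge4$, and whether the logarithm in Theorem 3.6(2) is necessary.

## A Omitted Proofs

### A.1 Proof of Theorem 3.1

Bids and teacher labels are fixed, so we write $\varphi(x,x';y,y')$, $R(u,p)$ and $\mathrm{Exc}(u,p)$. Let $H(p)=\inf_uR(u,p)$ and $Q=[\frac14,\frac34]^n$.

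For $p\in Q$, each click outcome of a pair has probability in $[\frac1{16},\frac9{16}]$. Hence $H\le9n^2$ on $Q$. If a profile has excess risk $O(1)$ somewhere in $Q$, then all its values $\varphi(u_i,u_j;y,y')$ are $O(1)$. Its risk is then a polynomial in $p$ of degree at most two with $O(1)$ coefficients. We call such a profile *tame*.

On $Q$, the infimum defining $H$ can be restricted to profiles with excess risk at most $1$ somewhere in $Q$. These are uniformly tame, so $H$ is $O(1)$-Lipschitz on $Q$.

Define the box
$$B_m(p,r)=\{q:\ |q_i-p_i|\le r\text{ for }i\le m,\ \ q_i=p_i\text{ for }i>m\}.$$
We call it *$\kappa$-flat* if it lies in $Q$, if $p_1=\dots=p_m=\max_ip_i$, and if some profile $u^\circ$ satisfies
$$\mathrm{Exc}(u^\circ,p)\le1,\qquad \mathrm{Exc}(u^\circ,q)\le\kappa r^2\quad\text{for all }q\in B_m(p,r).$$

**Lemma A.1.** There is $C=C(n)\ge1$ with the following property. If $4\le m\le n$, $\kappa\ge1$ and $r^2\le g\le r$, then every $\kappa$-flat box $B_m(p,r)$ contains a $C\kappa$-flat box $B_{m-1}(\tilde p,g)$.

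*Proof.* Put $h=Kg$, where $K=K(n)\ge1$ is chosen in Step 5. No implicit constant below depends on $K$. If $h>r/4$, then $B_{m-1}(p,g)$ is already $16K^2\kappa$-flat. So assume $h\le r/4$.

Let $I=\{1,\dots,m-1\}$, and note that $|I|\ge3$. Let $d_1$ be the indicator vector of $I$, and let $d_2$ be the $m$-th unit vector.

**Step 1: a point with small curvature in two directions.** For a large enough $C_0=O(1)$, the function
$$F(q)=\mathrm{Exc}(u^\circ,q)+C_0\|q-p\|_2^2$$
is a supremum of convex quadratics on $B_m(p,r)$, and so is convex. Its values lie in $[0,O(\kappa r^2)]$. It is therefore $O(\kappa r)$-Lipschitz on $B_m(p,r/2)$.

Let $N=\lfloor r/(4h)\rfloor\ge r/(8h)$, and consider the grid
$$p+ihd_1-jhd_2,\qquad 1\le i,j\le N.$$
For $d\in\{d_1,d_2\}$, the second differences $F(q+hd)+F(q-hd)-2F(q)$ are nonnegative. Along a grid line in direction $d$, they telescope to $O(\kappa rh)$. Their average over the grid is thus $O(\kappa h^2)$.

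Choose a grid point $\tilde p$ at which both second differences are $O(\kappa h^2)$. Its first $m-1$ coordinates are equal and maximal, and $B_{m-1}(\tilde p,g)\subseteq B_m(p,r/2)$. Since $F+H$ is a quadratic with $O(1)$ coefficients,
$$2H(\tilde p)-H(\tilde p+hd)-H(\tilde p-hd)\le O(\kappa h^2),\qquad d\in\{d_1,d_2\}.$$

Write $L(w)=\nabla_pR(w,\tilde p)$. For tame profiles $w,w'$, insert the bounds $H(\tilde p+hd)\le R(w,\tilde p+hd)$ and $H(\tilde p-hd)\le R(w',\tilde p-hd)$, and expand around $\tilde p$. Doing the same with $w$ and $w'$ exchanged gives
$$|\langle L(w)-L(w'),d\rangle|\le\frac{\mathrm{Exc}(w,\tilde p)+\mathrm{Exc}(w',\tilde p)}{h}+O(\kappa h),\qquad d\in\{d_1,d_2\}. \tag{3}$$

Now fix any $p'\in B_{m-1}(\tilde p,g)$ and a profile $u$ with $\mathrm{Exc}(u,p')\le g^2$. This profile is tame, so $X:=\mathrm{Exc}(u,\tilde p)$ is $O(1)$. We write $a\approx a'$ when
$$|a-a'|=O(X/h+\kappa h).$$

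**Step 2: the loss is nearly affine on rearrangements of $u$.** Let $D(q)=R(u,q)-R(u^\circ,q)$. We have $D(p')\le g^2$. Since $2p'-p\in B_m(p,r)$, we also have $D(2p'-p)\ge-\kappa r^2$. Hence
$$D(p)\le2D(p')-D(2p'-p)+O(r^2)\le O(\kappa r^2).$$
As $r^2\le g\le h$, it follows that $\mathrm{Exc}(u,p)=O(\kappa h)$.

Let $\mathcal P$ be the convex hull of the profiles obtained by permuting the first $m$ entries of $u$. These ads have equal CTRs under $p$. By symmetry and convexity, every $w\in\mathcal P$ satisfies
$$H(p)\le R(w,p)\le R(u,p).$$
So the Jensen gap of $R(\cdot,p)$ along any segment in $\mathcal P$ is $O(\kappa h)$.

This gap is a sum of nonnegative Jensen gaps, one for each pair and click outcome, with weights at least $\frac1{16}$. Each of those gaps is therefore $O(\kappa h)$. Each coordinate of $L$ is a linear combination of values of $\varphi$ with bounded coefficients, so
$$L_i((1-t)w+tw')\approx(1-t)L_i(w)+tL_i(w')\qquad(w,w'\in\mathcal P,\ t\in[0,1]). \tag{4}$$

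Define
$$\psi(x,x')=\mathbb E_{y'\sim\mathrm{Ber}(\tilde p_1)}\big[\varphi(x,x';1,y')-\varphi(x,x';0,y')\big].$$
For $i\in I$ and any $l\ne i$, the pair $\{l,i\}$ contributes $\psi(w_l,w_i)$ to $L_l(w)$.

The set $\mathcal K=\{(w_i,w_j):w\in\mathcal P\}$ is convex, and it is the same for all distinct $i,j\le m$. On $\mathcal K$, the value of $\psi$ at a midpoint is within $O(\kappa h)$ of the average of its values at the endpoints. Consequently, for $k_1,\dots,k_4\in\mathcal K$,
$$k_1+k_2=k_3+k_4\quad\Longrightarrow\quad\psi(k_1)+\psi(k_2)\approx\psi(k_3)+\psi(k_4). \tag{5}$$

**Step 3: one output can be moved cheaply.** Let $\theta=1/|I|$, $s=\theta\sum_{i\in I}u_i$ and $\alpha_i=\theta(u_i-s)$. Let $\bar u$ be the profile $u$ with every entry in $I$ replaced by $s$. By symmetry and convexity, $\mathrm{Exc}(\bar u,\tilde p)\le X$.

For distinct $i,j\in I$, obtain $w^{ij,\pm}$ from $\bar u$ by setting entry $i$ to $s\pm\alpha_i$ and entry $j$ to $s\mp\alpha_i$. Note that
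$$s+\alpha_i=(1-\theta)s+\theta u_i,\qquad s-\alpha_i=(1+\theta)s-\theta u_i.$$
Both are convex combinations of $(u_l)_{l\in I}$, and their sum is $2s$. So the entries of $w^{ij,\pm}$ in $I$ arise from those of $u$ through a doubly stochastic matrix. By Birkhoff's theorem, $w^{ij,\pm}$ is an average of permutations of $u$ within $I$. It therefore lies in $\mathcal P$ and has excess risk at most $X$ at $\tilde p$. Thus
$$R(w^{ij,+},\tilde p)+R(w^{ij,-},\tilde p)-2R(\bar u,\tilde p)\le2X. \tag{6}$$
Every pair contributes a nonnegative amount to the left side.

Let $u^{i,\pm}$ be $\bar u$ with only entry $i$ changed, to $s\pm\alpha_i$. For each $l\ne i$, choose $j\in I\setminus\{i,l\}$, which is possible because $|I|\ge3$. The pair $\{i,l\}$ contributes the same amount to (6) as it does to
$$R(u^{i,+},\tilde p)+R(u^{i,-},\tilde p)-2R(\bar u,\tilde p).$$
Pairs that avoid $i$ contribute zero to this expression, so it is at most $2nX$. Excess risks are nonnegative, and hence $u^i:=u^{i,+}$ satisfies
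$$\mathrm{Exc}(u^i,\tilde p)\le(2n+2)X.$$
In particular, $u^i$ is tame.

**Step 4: the gradient barely changes.** For $i\in I$, define
$$T_i=L_i(u^i)-L_i(\bar u),$$
$$V_i=\psi(s,s+\alpha_i)-\psi(s,s),\qquad V_i'=\psi(u_m,s+\alpha_i)-\psi(u_m,s).$$
Passing from $\bar u$ to $u^i$ changes $L_l$ by $V_i$ for $l\in I\setminus\{i\}$, and it changes $L_m$ by $V_i'$. Applying (3) in both directions gives
$$V_i'\approx0,\qquad T_i+(m-2)V_i\approx0.$$

The four arguments of $\psi$ above occur as pairs of entries of $\bar u$ or $w^{ij,+}$, again because $|I|\ge3$. They therefore lie in $\mathcal K$, and (5) gives $V_i\approx V_i'$. We conclude that $V_i\approx0$ and $T_i\approx0$.

The profile $w=(1-\theta)\bar u+\theta u$ lies in $\mathcal P$. It has entries $s+\alpha_i$ on $I$ and agrees with $\bar u$ elsewhere. For distinct $i,l\in I$, relation (5) gives
$$\psi(s+\alpha_i,s+\alpha_l)-\psi(s+\alpha_i,s)\approx V_l.$$
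Summing over $l$ and using (4),
$$\theta\big(L_i(u)-L_i(\bar u)\big)\approx L_i(w)-L_i(\bar u)\approx T_i+\sum_{l\in I\setminus\{i\}}V_l\approx0.$$
So $L_i(u)\approx L_i(\bar u)$ for every $i\in I$.

**Step 5: the new box is flat.** Independently of $p'$, choose a profile $u^\bullet$ that is constant on $I$ and has $\mathrm{Exc}(u^\bullet,\tilde p)\le g^2$. Averaging a near-minimizer over $I$ produces one.

Both $L(u^\bullet)$ and $L(\bar u)$ are constant on $I$. Hence (3) with $d_1$ gives $L_i(u^\bullet)\approx L_i(\bar u)\approx L_i(u)$ for $i\in I$. Expanding around $\tilde p$,
$$
\begin{aligned}
\mathrm{Exc}(u^\bullet,p')&\le g^2+R(u^\bullet,p')-R(u,p')\\
&\le-X+g\sum_{i\in I}|L_i(u^\bullet)-L_i(u)|+O(g^2)\\
&\le-X+C_1\left(\frac XK+K\kappa g^2\right),
\end{aligned}
$$
where $C_1\ge1$ depends only on $n$. Take $K=C_1$. Then $\mathrm{Exc}(u^\bullet,p')\le C_1^2\kappa g^2$ for every $p'\in B_{m-1}(\tilde p,g)$. ∎

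*Proof of Theorem 3.1.* Take a profile with excess risk at most $r$ at $(\frac12,\dots,\frac12)$. By the Lipschitz bounds, its excess risk is $O(r)$ on the box of radius $r$ around that point. This box, with $m=n$, is thus $O(1/r)$-flat.

Put $r_j=\max\{g,r^{2^j}\}$. Then $r_0=r$, $r_j^2\le r_{j+1}\le r_j$ and $r_{n-3}=g$. Applying Lemma A.1 $n-3$ times gives an $O(1/r)$-flat box $B_3(p,g)$ inside the first box. Let $u^\circ$ be its profile.

On $u^\circ$, the allocation rule selects one of ads 1 and 2 with probability at most $\frac12$. Raise that ad's CTR by $g$. Its value now exceeds every other value by at least $g$. Hence $\mathrm{Reg}(u^\circ)\ge g/2$, while $\mathrm{Exc}(u^\circ)=O(g^2/r)$. ∎

### A.2 Proof of Proposition 3.3

We analyze a slightly more general loss, which is also used in Appendix A.3. For $m\in\{2,3\}$, $g\in[0,1]$ and $a\in[0,1]^m$, consider
$$-\sum_i(Y_i-\bar Y)a_i+\frac g2\sum_i(a_i-\bar a)^2+\sum_{i<j}(a_i+a_j-1)_+. \tag{7}$$
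The first two terms are pairwise, by the identity
$$\sum_i(x_i-\bar x)a_i=\frac1m\sum_{i<j}(x_i-x_j)(a_i-a_j).$$
Let $G(a)$ be the expectation of those two terms. Adding a constant to all entries of $a$ leaves $G$ unchanged.

Put $a_i'=a_i-\min_ja_j$ and $T=\sum_ia_i'$. At most two entries of $a'$ are nonzero, so the penalty in (7) is at least $(T-1)_+$. Define a point $q$ of the probability simplex $\Delta$ by
$$q_i=\begin{cases}a_i'+(1-T)/m,&T\le1,\\ a_i'/T,&T>1.\end{cases}$$
In the first case, $G(q)=G(a)$. In the second, division by $T$ raises the linear term by at most $T-1$ and does not raise the quadratic term. Thus $R(a)\ge G(q)$ in both cases. Since $R=G$ on $\Delta$,
$$\mathrm{Exc}(a)\ge G(q)-\min_\Delta G. \tag{8}$$

For $g=0$ and $m=3$, the right side equals $\sum_iq_i(\max_jv_j-v_i)$. An ad with the highest score has $q_i\ge\frac13$, so $\mathrm{Reg}\le3\,\mathrm{Exc}$. ∎

### A.3 Proof of Lemma 3.5

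We use induction on $m$ and normalize each loss after constructing it.

**Base cases $m=2,3$.** Use (7). On $\Delta$, the function $G$ equals $-\langle v,q\rangle+\frac g2\|q\|_2^2$ up to a constant. Its minimizer is the sparsemax vector (Martins and Astudillo, 2016), which has the form $q_i^*=(v_i-\lambda)_+/g$ for some $\lambda$.

Every best ad has $q_i^*\ge1/m$. Since all entries are at most $1$, we have $\lambda\ge\max_jv_j-g$. So every ad with $q_i^*>0$ is within $g$ of the best.

If $\mathrm{Exc}(a)<g/(8m^2)$, then (8) and strong convexity give $\|q-q^*\|_2<1/(2m)$. The set $S=\{i:q_i\ge1/(2m)\}$ then has the required properties.

**The loss for $m\ge4$.** Let $\rho=g^{\gamma_m}$, so that $g\le\rho\le1$. For $2\le k<m$, let $\varphi_k$ be the $[0,1]$-valued pair function constructed for $k$ ads, with output set $U_k$. Since $\gamma_k\ge2\gamma_m$, each of these losses is $(g,cg^2/\rho^2)$-screening, where $c=\min_{2\le k<m}c_k$.

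Put $M=m(2m+4)$ and $\mathcal T=\{-2,-4,\dots,-2(m+1)\}$. The new loss is a sum of blocks that use disjoint output coordinates.

The first block has a coordinate $s_i\in[-M,M]$ for each ad, and its loss is
$$\sum_i\Big(\frac\rho2s_i^2-(Y_i-\bar Y)s_i\Big). \tag{9}$$

There is one further block for each $\tau\in\mathcal T$ and $2\le k<m$. It has coordinates $(w_i,\xi_i)\in[0,1]\times U_k$, and its loss is
$$-\sum_i(Y_i-\bar Y-\tau\rho)w_i+\frac{\rho}{2m}\sum_{i<j}\big(\varphi_k(\xi_i,\xi_j;z_i,z_j)+w_i+w_j-2\big)_+. \tag{10}$$

Every block is a symmetric sum of convex one-ad and two-ad terms that are bounded in terms of $m$. The total excess risk is the sum of the blocks' excess risks. Suppose that, before normalization,
$$\mathrm{Exc}<\min\Big\{\frac1{32},\frac c{2m}\Big\}\frac{g^2}{\rho}. \tag{11}$$

Let $x_i=(v_i-\bar v)/\rho$, and let $s_i^*$ be $x_i$ clipped to $[-M,M]$. The excess risk of (9) is at least $\frac\rho2\|s-s^*\|_2^2$. Hence
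$$|s_i-s_i^*|<\frac g{4\rho}\le\frac14\qquad\text{for all }i. \tag{12}$$
We define $S$ in two cases, using only the profile.

**Case 1: all $s_i>-2m-3$.** By (12), all $x_i>-2m-4$. The $x_i$ sum to zero, so they all lie in $(-M,M)$ and $s^*=x$. Take
$$S=\Big\{i:\ s_i\ge\max_js_j-\frac g{2\rho}\Big\}.$$
By (12), this set contains every best ad and contains only ads within $g$ of the best.

**Case 2: some $s_i\le-2m-3$.** The $m+1$ intervals $(\tau-1,\tau+1)$ are disjoint, so one of them contains no $s_i$. Take the largest such $\tau$, and let $J=\{i:s_i>\tau\}$. By (12),
$$x_i\ge\tau+\tfrac34\quad(i\in J),\qquad x_i\le\tau-\tfrac34\quad(i\notin J).$$
Every best ad has $x_i\ge0$ and so lies in $J$. Also $k:=|J|<m$. If $k=1$, take $S=J$.

Otherwise, consider the block $(\tau,k)$. Replacing $w$ by the indicator vector $\mathbf 1_J$ lowers the expected first term of (10) by at least $\frac34\rho\|w-\mathbf 1_J\|_1$. It raises the second term by at most $\frac12\rho\|w-\mathbf 1_J\|_1$. So the replacement does not increase the risk.

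At $w=\mathbf 1_J$, a pair inside $J$ contributes $\varphi_k$ to the second sum. Every other pair contributes zero, because $\varphi_k\le1$. The block's excess risk is therefore at least $\rho/(2m)$ times the excess risk of $(\xi_i)_{i\in J}$ under the $k$-ad loss.

By (11), the latter excess risk is below $cg^2/\rho^2$. Let $S$ be the screening set of the $k$-ad loss on $J$. Since $J$ contains every best ad, $S$ has the required properties.

On profiles where this procedure is undefined, (11) fails, and $S$ may be arbitrary. Finally, $g^2/\rho=g^{2-\gamma_m}$, so normalization completes the induction. ∎

### A.4 Proof of Theorem 3.6

We combine scales by intersecting candidate sets, in the manner of Lepski (1990). Let $N$ be a positive integer or $\infty$. For each integer $1\le j\le N$, let $\ell_j$ be the loss of Lemma 3.5 for $n$ ads and $g=2^{-j}$, with screening set $S_j$. Give these losses disjoint coordinates and put
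$$\ell=\sum_j\omega_j\ell_j,\qquad \omega_j>0,\quad\sum_j\omega_j\le1.$$
This is a bounded convex pairwise loss, and $\mathrm{Exc}=\sum_j\omega_j\mathrm{Exc}_j$.

The sets $S_1\cap\dots\cap S_j$ are nested. Select an ad from the smallest nonempty one, or any ad if $S_1$ is empty.

Let $t_j=c_n\omega_j2^{-j(2-\gamma)}$. For both choices of weights below, $t_j$ decreases in $j$. If $\mathrm{Exc}<t_j$, then each of $S_1,\dots,S_j$ contains the best ads. The selected ad then lies in $S_j$ and has regret at most $2^{-j}$. Therefore
$$2^{-j}<\mathrm{Reg}\le2^{1-j},\ \ j\le N\quad\Longrightarrow\quad\mathrm{Exc}\ge t_j. \tag{13}$$

For part 1, take $N=\lceil\log_2(2/\eta)\rceil$ and $\omega_j=\frac14\,2^{-(N-j)(1-\gamma)}$. These weights sum to less than $1$, because $\gamma\le\frac12$. Then
$$t_j=\frac{c_n}4\,2^{-j}\,2^{-N(1-\gamma)}.$$
By (13), either $\mathrm{Reg}\le2^{-N}\le\eta$ or $\mathrm{Reg}\le O(\eta^{-(1-\gamma)})\,\mathrm{Exc}$.

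For part 2, take $N=\infty$ and $\omega_j=1/(2j^2)$. The index $j$ in (13) is at most $\log_2(2/\mathrm{Reg})$, which gives the claim. ∎

### A.5 Proof of Theorem 4.1

The loss (2) is convex. It is bounded by an absolute constant, since $|s|\le\pi/2$ and
$$0\le-\sigma\log\cos s\le\frac\sigma2\log(1+\sigma^{-2})\le1.$$

Fix one ad. Let $e=p-\hat p$, let $e_A$ be $e$ clipped to $[-A,A]$, and let $x=\sigma\tan s\in[-A,A]$. The expected last two terms of (2) have derivative $(x-e)\sigma/(\sigma^2+x^2)$ with respect to $x$. They are therefore minimized at $e_A$, and their excess risk $E$ satisfies
$$E\ge\left|\int_{e_A}^{x}|\zeta-e_A|\,\frac{\sigma}{\sigma^2+\zeta^2}\,d\zeta\right|.$$

Put $d=|x-e_A|$ and $D=\sigma+|e|$. Within distance $D$ of $e_A$, we have $\sigma^2+\zeta^2\le5D^2$. Hence
$$E\ge\frac{\sigma\min\{d,D\}^2}{10D^2}.$$

If $d\le D$, the AM–GM inequality gives
$$d\le\frac{\sigma^2d^2}{4\eta D^2}+\frac{\eta D^2}{\sigma^2}\le\frac{5\sigma}{2\eta}E+\frac{\eta D^2}{\sigma^2}.$$
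If $d>D$, then $E\ge\sigma/10$, and so $d\le2A\le2\sigma^2/\eta\le20\sigma E/\eta$.

The clipping error $|e-e_A|$ is zero when $A=1$. Otherwise it is at most $e^2/A=\eta e^2/\sigma^2$. Using $D^2\le2\sigma^2+2e^2$, we obtain
$$|f-p|\le|t-\hat p|+\frac{20\sigma}{\eta}E+\eta\Big(2+\frac{3e^2}{\sigma^2}\Big).$$

The excess risk of (2) is $|t-\hat p|+E$. Allocating by $b_if_i$ has regret at most $\sum_i|f_i-p_i|$. Summing over ads and using $\mathbb E\sum_ie_i^2\le n\sigma^2$ proves the theorem. ∎

### A.6 Proof of Theorem 2.3

**Upper bound.** Regret $O(\delta^{\beta_n})$ follows from Proposition 3.3 when $n=3$. For $n\ge4$, it follows from Theorem 3.6(1) with $\eta=\delta^{\beta_n}$.

For $\epsilon>0$, regret $O(\delta+\epsilon^{1/4}\delta^{1/2})$ follows from Theorem 4.1 with $\eta=\epsilon^{1/4}\delta^{1/2}$. For $\epsilon=0$, the loss $\sum_i|t_i-\hat p_i|$ with $f_i=t_i$ gives regret $O(\delta)$.

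**Lower bound.** Fix a bounded loss and an allocation rule. Suppose an instance has teacher error at most $\epsilon$ and a profile with regret at least $a$ and excess risk at most $E$, where $E\ge\delta$. Use that profile with probability $\delta/(2E)$. Otherwise, use a profile with excess risk at most $\delta/2$. This distribution is admissible, and its expected regret is at least
$$\frac{a\delta}{2E}. \tag{14}$$

First suppose $\delta\ge\sqrt\epsilon$, so that the claimed rate is at most $2\delta$. Take unit bids and any profile. Some ad is selected with probability at most $\frac12$. Give that ad CTR $1$, give the others CTR $0$, and let the teacher be exact. Then (14) applies with $a=\frac12$ and $E=n^2$, which gives regret $\Omega(\delta)$.

Now suppose $\delta<\sqrt\epsilon$. Put
$$g_0=\min\{\delta^{\beta_n},\epsilon^{1/4}\delta^{1/2}\},\qquad r_0=\min\{g_0^\gamma,\sqrt\epsilon\}.$$
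The claimed rate is at most $2g_0$. We have $r_0^{1/\gamma}\le g_0\le r_0\le1$ and
$$\frac{g_0^2}{r_0}=\max\Big\{g_0^{2-\gamma},\frac{g_0^2}{\sqrt\epsilon}\Big\}\le\delta.$$

Apply Theorem 3.1 with $r=r_0/4$ and $g=g_0/4$. The resulting instance has teacher error at most $r^2\le\epsilon$. Its profile has regret at least $g_0/8$ and excess risk $O(\delta)$. By (14), the worst-case expected regret is $\Omega(g_0)$. ∎
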